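\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\ver}{\mathrm{vert}}
\newcommand{\fac}{\mathrm{fac}}
\newcommand{\lk}[2]{\langle #1,#2\rangle}

\title{Periods and Rate Regions of Link Scheduling with Discrete Propagation Delays: Sharp Worst-Case Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the propagation delays of a wireless network are integers, its scheduling rate region is a polytope, which Yang, Ma and Liu characterized by the cycles of an exponentially large scheduling graph. This paper determines how complicated that polytope can be. Consider networks with $L$ links and arbitrary link-wise delays of absolute value at most $D\geq 1$. In the worst case, the vertices of the rate region require schedules of period $2^{(\kappa+o(1))LD}$, and the numbers of vertices and of facets are both $2^{(\kappa+o(1))L^2D}$. The error terms vanish as $L\to\infty$, uniformly in $D$. The constant is $\kappa=2$ for hypergraph collisions, $\kappa=1$ for binary collisions, and $\kappa=1/2$ for fully connected binary networks with even $D$. In the first two models, it follows that the known blocklengths $2D$ and $D$ of the scheduling graph cannot be lowered, and that the dominance reduction does not improve the worst-case exponent of its size. In the third model, the exponent of the known period bound is halved. For binary collisions, we also show that maximizing the plain sum rate can require period $2^{(L-O(\log L))D}$, with every schedule of a shorter period $p$ losing at least $1/(2p)$.
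\end{abstract}

\section{Introduction}

Signals in a wireless network take time to arrive, and a schedule that accounts for these delays can support much higher rates than one that hides them behind guard intervals~\cite{grokop,chitre}. The price is memory: what may be transmitted now depends on what is still in flight. The known exact methods treat the recent past as a state, so their cost is exponential in both the number of links and the delay. We ask how much of this cost belongs to the methods, and how much belongs to the scheduling rate region itself.

\subsection{Background and Related Results}

Without delays, the rate region of a network with $L$ links is the convex hull of the independent sets of its collision graph or hypergraph. It has at most $2^L$ vertices, each achieved by a constant schedule. Like every $0/1$ polytope, it has at most $2^{O(L\log L)}$ facets~\cite{fleiner,ziegler}.

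For integer delays, Grokop, Tse and Yates~\cite{grokop} and Chitre, Motani and Shahabudeen~\cite{chitre} studied networks in which all links interfere with each other. They used dynamic programming and showed that periodic schedules are optimal. In~\cite{grokop}, the period is bounded by the number of states. A similar argument bounds the period of densest independent sets in distance graphs~\cite{carraher}.

Yang, Ma and Liu~\cite{yml} treated arbitrary collision hypergraphs. If the link-wise delays are at most $D$ in absolute value, they proved that the rate region is the convex hull of the rate vectors of the cycles in a \emph{scheduling graph}. The vertices of this graph are blocks of $T$ consecutive timeslots, where $T=2D$ suffices in general and $T=D$ suffices for binary collisions. (Rotation sets in symbolic dynamics have an analogous description~\cite{ziemian}.) They also used a dominance property to obtain a \emph{reduced scheduling graph}, which can be exponentially smaller, and they gave algorithms that use only cycles up to a given length. For their line networks, they report that length four is enough. Liu, Yang and Li~\cite{lyl} later solved multiflow problems by generating vertices of the region one at a time, noting that all of them may be needed in the worst case.

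The closest lower bounds come from complexity theory. Orlin~\cite{orlin} proved that periodic versions of satisfiability and independent set are PSPACE-complete; see also~\cite{marathe}. Such simulations of space-bounded machines implicitly give exponentially long periods, so we do not claim that phenomenon as new. They do not determine the constant in the exponent or its dependence on the collision model, and they do not count vertices or facets. We know of no earlier result on these questions for scheduling with delays.

\subsection{Main Contributions}

We determine the worst-case exponents of three quantities: the period needed to achieve all vertices of the rate region, the number of vertices, and the number of facets. Table~\ref{tab:main} summarizes the results. As in the model of~\cite{yml}, the link-wise delay matrix is arbitrary. We do not require it to come from a Euclidean placement of the nodes.

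\begin{table}[tb]
\centering
\caption{Worst case over networks with $L$ links and link-wise delays at most $D\geq1$ in absolute value. The error terms vanish as $L\to\infty$, uniformly in $D$.}
\label{tab:main}
\begin{tabular}{lll}
\toprule
Collision model & Period & Vertices, and facets\\
\midrule
fully connected binary ($D$ even) & $2^{(1/2+o(1))LD}$ & $2^{(1/2+o(1))L^2D}$\\
binary & $2^{(1+o(1))LD}$ & $2^{(1+o(1))L^2D}$\\
hypergraph & $2^{(2+o(1))LD}$ & $2^{(2+o(1))L^2D}$\\
\bottomrule
\end{tabular}
\end{table}

For binary and hypergraph collisions, the table shows how far the approach of~\cite{yml} can be improved. The cycles that are needed can be as long as the whole scheduling graph, up to a lower-order term in the exponent, and this remains true after the dominance reduction. For every $D$ and all sufficiently large $L$, the blocklengths $D$ and $2D$ cannot be lowered by even one timeslot. Moreover, the rate region can be far larger than the graph that describes it: a scheduling graph with $n$ vertices can generate a polytope with $n^{(1-o(1))L}$ vertices and facets. Unit delays already raise the logarithms of these counts from $O(L\log L)$ to order $L^2$.

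For fully connected networks, the model of~\cite{grokop}, an improvement is possible. We show that the period bound $2^{LD}$ can be replaced by roughly its square root, and that the new exponent is attained when $D$ is even.

Long periods are not caused only by unusual weights on the links. We construct binary networks in which every schedule of period $p<2^{(L-O(\log L))D}$ misses the maximum sum rate by at least $1/(2p)$. Guard intervals lose at most $LD/p$. So over an exponentially long range, cycles of bounded length improve on the error bound of guard intervals by at most a factor $2LD$.

The lower bounds rest on two constructions. First, on a suitable face of the rate region, a chain of links behaves as a memory that stores $D$ bits per link. Second, by giving up a vanishing fraction of this memory, we can vary the rate of each link in the chain separately. Almost every link then contributes both $D$ bits of state and one dimension of the polytope.

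\subsection{Paper Organization}

Sec.~\ref{sec:model} recalls the network model and states the main theorem. Sec.~\ref{sec:upper} proves the upper bounds. Sec.~\ref{sec:tools} shows how to build circuits and memories from links. Sec.~\ref{sec:period} and Sec.~\ref{sec:faces} use these tools to construct binary networks with long periods and with many vertices and facets. Sec.~\ref{sec:other} transfers the constructions to the other collision models and derives the consequences for scheduling graphs. Sec.~\ref{sec:con} lists open questions, and the Appendix realizes our binary networks in the physical model.

All logarithms are to base $2$, and all implied constants are absolute. We write $\iota(\cdot)$ for the indicator of a condition.

\section{Network Model and Size of the Rate Region}
\label{sec:model}

\subsection{Link-wise Network Model}

Following~\cite{yml}, a network is a triple $\mc N=(\mc L,\mc I,D_{\mc L})$. Here $\mc L$ is a set of $L$ links, the collision set $\mc I(l)$ is a family of nonempty subsets of $\mc L\setminus\{l\}$, and $D_{\mc L}$ is an integer matrix indexed by pairs of links. The \emph{character} $D^*$ is the maximum of $|D_{\mc L}(l,l')|$ over $l'\in\theta\in\mc I(l)$.

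For a map $S:\mc L\times\mathbb Z\to\{0,1\}$, link $l$ is \emph{active} in timeslot $t$ if $S(l,t)=1$. The map is \emph{collision-free} if there are no $l$, $t$ and $\theta\in\mc I(l)$ such that
\[
S(l,t)=1\quad\text{and}\quad S(l',t+D_{\mc L}(l,l'))=1\ \text{ for all } l'\in\theta .
\]
In this paper, a \emph{schedule} is a collision-free map that is periodic in $t$. Given a period $p$ of $S$, we write $\#l=\sum_{t=0}^{p-1}S(l,t)$. The \emph{rate vector} of $S$ is given by $R_S(l)=\#l/p$.

The network is \emph{binary} if every $\theta$ is a singleton. For $\{l'\}\in\mc I(l)$, we then say that $(l,t)$ and $(l',t+D_{\mc L}(l,l'))$ \emph{conflict}, for every $t$, and we call $|D_{\mc L}(l,l')|$ the \emph{lag} of this conflict. We will specify binary networks by listing at most one conflict for each pair of links. A binary network is \emph{fully connected} if $\{l'\}\in\mc I(l)$ for all $l'\neq l$.

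For $1\leq Q\leq T$, the \emph{scheduling graph} $(\mc M_T,\mc E_{T,Q})$ has as its vertices the $L\times T$ blocks of consecutive columns of collision-free maps. It has an edge from $A$ to $B$ if some collision-free map contains $A$ starting at column $0$ and $B$ starting at column $Q$. Cycles have no repeated vertices. The rate vector of a cycle is the average of the first $Q$ columns of its blocks.

\begin{proposition}[{\cite[Theorems 4, 5, 7 and their proofs]{yml}}]\label{prop:yml}
Suppose $T\geq 2D^*$, or $T\geq D^*$ and $\mc N$ is binary. Every cycle of length $k$ in $(\mc M_T,\mc E_{T,Q})$ is the sequence of blocks of a schedule with period $kQ$ and the same rate vector. The rate region $\cR^{\mc N}$ is the convex hull of the rate vectors of these cycles.
\end{proposition}

In particular, $\cR^{\mc N}$ is the convex hull of the rate vectors of all schedules, which the reader may take as its definition. It contains the origin and the unit vectors, so it has dimension $L$.

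\subsection{Periods, Vertices and Facets}

\begin{definition}
Let $\per(\mc N)$ be the least $p$ such that every vertex of $\cR^{\mc N}$ is the rate vector of a schedule of period at most $p$. Let $\ver(\mc N)$ and $\fac(\mc N)$ be the numbers of vertices and facets of $\cR^{\mc N}$.

Let $\per_\kappa(L,D)$, $\ver_\kappa(L,D)$ and $\fac_\kappa(L,D)$ be their maxima over networks with $L$ links and character at most $D$. The maxima are taken over fully connected networks for $\kappa=1/2$, over binary networks for $\kappa=1$, and over all networks for $\kappa=2$.
\end{definition}

The following is our main theorem. Its proof is completed in Sec.~\ref{sec:other}.

\begin{theorem}\label{thm:main}
There is a constant $C$ with the following property. Let $L\geq C$, $D\geq1$ and $\kappa\in\{1/2,1,2\}$, with $D$ even if $\kappa=1/2$. Then each of
\[
\frac{\log\per_\kappa(L,D)}{LD},\qquad
\frac{\log\ver_\kappa(L,D)}{L^2D},\qquad
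\frac{\log\fac_\kappa(L,D)}{L^2D}
\]
differs from $\kappa$ by at most $C\sqrt{(\log L)/L}$.
\end{theorem}

We will use some elementary facts. Every face of $\cR^{\mc N}$ is the convex hull of the rate vectors of schedules that it contains, and a face of a face is a face. So we can obtain a face by maximizing several linear functions of $R_S$, one after another, and taking the convex hull of the rate vectors of the surviving schedules. A polytope has at least as many vertices and facets as any of its faces. Finally, adding an \emph{isolated} link, one that takes part in no collision, multiplies the region by $[0,1]$ and decreases none of our three quantities.

\section{Upper Bounds}
\label{sec:upper}

\subsection{Periods}

Since $|\mc M_T|\leq2^{LT}$, Proposition~\ref{prop:yml} with $Q=1$ gives
\begin{equation}\label{eq:trivial}
\per_1(L,D)\leq 2^{LD},\qquad \per_2(L,D)\leq 2^{2LD}.
\end{equation}
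For fully connected networks the exponent can be halved.

\begin{theorem}\label{thm:half}
For all $L\geq2$ and $D\geq1$,
\[
\log\per_{1/2}(L,D)\leq\bigl(L/2+O(\sqrt{L\log L})\bigr)D .
\]
\end{theorem}

\begin{remark}
This does not follow from counting $\mc M_D$. If all lags equal $D$, then $\mc M_D$ contains all $2^{LD}$ matrices. We instead bound the number of blocks that a single schedule can visit. The sets $F$ and $K$ below come from Sapozhenko's container argument for regular graphs~\cite{sapozhenko}. We use the fact that $K$ depends only locally on $F$.
\end{remark}

\begin{IEEEproof}
By \eqref{eq:trivial}, we may assume that $L$ is large. Let $\varphi=\sqrt{L\log L}$, so that $2\leq\varphi\leq L-1$. Fix a fully connected network and a vertex of its rate region. By Proposition~\ref{prop:yml} with $T=D$ and $Q=1$, the vertex is achieved by a schedule $S$ of some period $p$ whose blocks $S_t$, $t\in\mathbb Z_p$, are distinct. Here $S_t$ consists of columns $t,\ldots,t+D-1$.

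Keep one conflict for each unordered pair of links, and reduce time modulo $p$. This gives an $(L-1)$-regular graph on $\mc L\times\mathbb Z_p$, in which the support $I$ of $S$ is independent. Write $N(F)$ for the set of neighbors of a set $F$.

Start with $F=\emptyset$. As long as some element of $I$ has at least $\varphi$ neighbors outside $N(F)$, add it to $F$. Each step enlarges $N(F)$ by at least $\varphi$, so at the end $|F|\leq Lp/\varphi$. Let $K$ be the set of vertices outside $N(F)$ that have fewer than $\varphi$ neighbors outside $N(F)$. Then $I\subset K$. Counting the edges between $K$ and $N(F)$ gives
\[
|K|(L-1-\varphi)\leq (L-1)|N(F)|\leq(L-1)(Lp-|K|),
\]
and hence $|K|\leq\frac{Lp}{2}\bigl(1+\frac{\varphi}{L-1}\bigr)$.

Regard $F$ and $K$ as periodic binary matrices, and choose $t$ uniformly in $\mathbb Z_p$. Let $K_t$ consist of columns $t,\ldots,t+D-1$ of $K$, and let $F_t$ consist of columns $t-2D,\ldots,t+3D-1$ of $F$. All lags are at most $D$, so $K_t$ is a function of $F_t$, and this function does not depend on $t$. The support of $S_t$ lies in that of $K_t$. With $H$ denoting entropy and $H_b$ the binary entropy function,
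\begin{align*}
\log p=H(S_t)&\leq H(F_t)+H(S_t\mid F_t)\\
&\leq 5LD\,H_b(1/\varphi)+D|K|/p .
\end{align*}
The first term follows from subadditivity of entropy and concavity of $H_b$. The second is the expected number of ones in $K_t$. Both $H_b(1/\varphi)$ and $\varphi/(L-1)$ are $O(\sqrt{(\log L)/L})$, which proves the theorem.
\end{IEEEproof}

\subsection{Vertices and Facets}

The next lemma adapts B\'ar\'any's volume argument for $0/1$ polytopes (see~\cite{fleiner,ziegler}) to vertices with different denominators.

\begin{lemma}\label{lem:volume}
For a network $\mc N$ with $L$ links, both $\ver(\mc N)$ and $\fac(\mc N)$ are at most $(L+2)!\,\per(\mc N)^{L+1}$.
\end{lemma}

\begin{IEEEproof}
Let $n=\per(\mc N)$. If a vertex $R$ is achieved with period $p\leq n$, then $\hat R=(p,pR)$ is an integer point of $[0,n]^{L+1}$. Triangulate $\cR^{\mc N}$ using only its vertices. A simplex $R_0,\ldots,R_L$ of the triangulation gives the simplex with vertices $0,\hat R_0,\ldots,\hat R_L$. This is a full-dimensional lattice simplex, so its volume is at least $1/(L+1)!$.

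These lattice simplices lie in the cones over the original simplices, and therefore have disjoint interiors. So the triangulation has at most $(L+1)!\,n^{L+1}$ simplices. Each vertex of $\cR^{\mc N}$ is a vertex of one of them, and each facet of $\cR^{\mc N}$ contains a facet of one of them. Multiplying by $L+1$ bounds both numbers.
\end{IEEEproof}

\section{Circuits and Delay Lines}
\label{sec:tools}

Throughout this section, fix $D\geq1$ and an even integer $h\geq4$, and let $W=hD$. The components that we assemble (ring counters, serial adders, rate multipliers and delay-line memories) are classical in digital design. Our task is to enforce their behavior with few links.

\subsection{Circuits as Networks}

A \emph{circuit} consists of finitely many \emph{signals}, which are binary sequences indexed by $\mathbb Z$, and finitely many \emph{rules} of two kinds:
\begin{itemize}
\item a \emph{delay rule} requires $y(t)=x(t-\delta)$, for distinct signals $x,y$ and a fixed $1\leq\delta\leq D$;
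\item a \emph{gate rule} imposes a fixed relation on the values of at most four distinct signals in the same timeslot.
\end{itemize}
Both have the form $(x_1(t-\delta_1),\ldots,x_k(t-\delta_k))\in\Gamma$ with $\Gamma\subset\{0,1\}^k$. The \emph{size} $G$ of the circuit is its total number of signals and rules. A \emph{run} is a periodic assignment of the signals that satisfies all rules at all times.

We will describe circuits by Boolean equations. Each delayed term and each intermediate gate is then understood to have its own auxiliary signal and rule. In a run, the auxiliary signals are determined by the named ones.

We turn a circuit into a binary network by the standard encoding of constraints as cliques~\cite{fglss}, which is of the kind used for periodic problems in~\cite{orlin}. Each signal $x$ has a \emph{group} of two links, $\lk{x}{0}$ and $\lk{x}{1}$. Each rule $\Gamma$ has a group of links $\lk{\Gamma}{\alpha}$, one for each $\alpha\in\Gamma$. Any two links in a group conflict with lag $0$. In addition, for each $i$,
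\[
(\lk{\Gamma}{\alpha},t)\quad\text{conflicts with}\quad(\lk{x_i}{1-\alpha_i},t-\delta_i).
\]
This network has at most $16G$ links and character at most $D$.

Consider a schedule $S$ of period $p$, possibly in a network with further links and conflicts. We read off the signals by $x(t)=S(\lk{x}{1},t)$, and write $\#x=\#\lk{x}{1}$. A \emph{vacancy} is a pair of a group and a timeslot in which no link of that group is active. Let $X$ be the number of vacancies per period.

\begin{lemma}\label{lem:circuit}
The links of the circuit are active $Gp-X$ times per period in total, and each rule fails in at most $X$ timeslots per period. If $X=0$, the signals form a run, which determines the active link of every group. Conversely, every run gives a schedule of the circuit's own network with $X=0$.
\end{lemma}

\begin{IEEEproof}
At most one link of a group is active in a timeslot, which gives the count. Suppose that the group of a rule $\Gamma$ has no vacancy at $t$, and that the group of each $x_i$ has none at $t-\delta_i$. If $\lk{\Gamma}{\alpha}$ is the active link, the conflicts force $x_i(t-\delta_i)=\alpha_i$ for all $i$. So the rule holds at $t$, and $\alpha$ is determined by the signals. Since the signals in a rule are distinct, each vacancy accounts for at most one failure of that rule. For the converse, activate in each group the link that names the actual values.
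\end{IEEEproof}

\subsection{A Clock}

A run has no initial state, so timing must be enforced through the rates. The \emph{clock} is the circuit
\begin{gather}
z(t)=1-z(t-D),\qquad c(t)=z(t)\oplus z(t-1),\label{eq:tick}\\
\sigma(t)=\sigma(t-1)+c(t)\bmod h,\qquad m(t)=c(t)\land\iota(\sigma(t)=0),\qquad m(t)\leq z(t).\notag
\end{gather}
Here $\sigma$ is stored in $\lceil\log h\rceil$ signals, constrained to represent a number in $\{0,\ldots,h-1\}$. The clock has size $O(\log h)$, independently of $D$. We call it \emph{regular} if, after a shift of time,
\begin{equation}\label{eq:regular}
c(t)=\iota(D\mid t),\quad \sigma(t)=\lfloor t/D\rfloor\bmod h,\quad m(t)=\iota(W\mid t),\quad z(t)=\iota(\lfloor t/D\rfloor\text{ is even}).
\end{equation}
Since $h$ is even, \eqref{eq:regular} is a run. For a regular clock we always choose the time origin in this way, and we call the timeslots $nW,\ldots,nW+W-1$ \emph{pass} $n$.

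\begin{lemma}\label{lem:clock}
For a circuit containing the clock, every schedule of period $p$ satisfies $\#c\geq p/D-4X$. If $X=0$, then either the clock is regular and $\#c=p/D$, or $\#c\geq p/D+2/3$.
\end{lemma}

\begin{IEEEproof}
Each equation in \eqref{eq:tick} uses two rules. Suppose the rules of the first hold at $t$, and those of the second hold at $t-D+1,\ldots,t$. Then
\[
c(t-D+1)\oplus\cdots\oplus c(t)=z(t-D)\oplus z(t)=1 .
\]
By Lemma~\ref{lem:circuit}, the supposition fails for at most $2X+2DX\leq4DX$ values of $t$ per period. Summing $c$ over all $p$ windows gives $D\,\#c\geq p-4DX$.

If $X=0$, then $c(t)=c(t-D)$. So all windows of length $D$ contain the same odd number $k$ of ones, and $\#c=kp/D$. If $k=1$, shifting time so that $m(0)=1$ gives \eqref{eq:regular}. If $k\geq3$, then $\#c-p/D=(1-1/k)\#c\geq2/3$.
\end{IEEEproof}

\subsection{Delay Lines}

A delay rule stores $D$ bits but costs several links, which would lose a constant factor in the exponent. The following memory has no such loss.

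A \emph{delay line} from a signal $w$ to another signal $q$ consists of new links $x_1,\ldots,x_{h-1}$, called \emph{line links}, together with $x_0=\lk{w}{1}$ and $x_h=\lk{q}{1}$. For $0\leq s<h$, the pair $(x_s,t)$ conflicts with $(x_{s+1},t+D)$.

For $\tau\in\mathbb Z$, \emph{track} $\tau$ is the path $(x_s,\tau+sD)$, $s=0,\ldots,h$. Define
\[
Y(\tau)=\sum_{s=0}^{h-1}\bigl[S(x_s,\tau+sD)+S(x_{s+1},\tau+(s+1)D)\bigr].
\]
Each summand is at most $1$. Hence $Y(\tau)\leq h$, with equality exactly when the track alternates between active and inactive. Since $h$ is even, an alternating track has $q(\tau+W)=w(\tau)$. Summing over a period gives
\begin{equation}\label{eq:line}
\sum_{\tau=0}^{p-1}Y(\tau)=\#w+\#q+2\sum_{s=1}^{h-1}\#x_s .
\end{equation}

\section{Binary Networks with Long Optimal Periods}
\label{sec:period}

We first use one delay line to hold a counter.

\begin{theorem}\label{thm:sum}
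There is a constant $C$ such that, for all $L\geq C$ and $D\geq1$, there exist a binary network with $L$ links and character $D$, and an integer $P\geq2^{(L-C\log L)D}$, with the following property. If a schedule has a period $p$ that is not a multiple of $P$, then its sum rate $\sum_l R_S(l)$ is at least $1/(2p)$ below the maximum.
\end{theorem}

\begin{remark}
We first use a weighted sum with small integer weights, and then replace weights by copies of links. The line links must have weight $1$, since copying them would waste the memory. By \eqref{eq:line}, the two ends of the line then need weight $1/2$. We obtain this weight from signals that are active half as often.
\end{remark}

\begin{IEEEproof}
The circuit consists of the clock, the incrementer
\begin{equation}\label{eq:inc}
e(t)=m(t)\lor\bigl(e(t-1)\land q(t-1)\bigr),\qquad w(t)=q(t)\oplus e(t),
\end{equation}
and, for each $x\in\{w,q\}$, the equations
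\begin{equation}\label{eq:halve}
y_x(t)=y_x(t-1)\oplus x(t),\qquad o_x(t)=x(t)\land y_x(t).
\end{equation}
Its size is $G=O(\log h)$. Add a delay line from $w$ to $q$. Give weight $1$ to the line links, weight $15$ to $\lk{c}{0}$, $\lk{o_w}{1}$ and $\lk{o_q}{1}$, and weight $14$ to all other links.

Fix a schedule of period $p$. Its total weight per period is
\[
\Phi=14(Gp-X)+\#\lk{c}{0}+\#o_w+\#o_q+\sum_{s=1}^{h-1}\#x_s .
\]
The equations \eqref{eq:halve} use three rules. In a timeslot where all three hold,
\[
2o_x(t)=x(t)+y_x(t)-y_x(t-1).
\]
In any other timeslot, the left side exceeds the right side by at most $3$. So $2\#o_x\leq\#x+9X$ by Lemma~\ref{lem:circuit}. Also, $\#\lk{c}{0}\leq p-\#c$. Let $U=\sum_{\tau=0}^{p-1}(h-Y(\tau))$, a nonnegative integer, and let $\Phi^*=14G+1-1/D+h/2$. Using \eqref{eq:line}, we obtain
\begin{equation}\label{eq:phi}
\Phi\leq p\,\Phi^*-5X-U/2-(\#c-p/D),
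\end{equation}
with equality when $X=0$. By Lemma~\ref{lem:clock}, we have $\Phi\leq p\,\Phi^*-1/2$ unless $X=U=0$ and the clock is regular. In that remaining case, $\Phi=p\,\Phi^*$.

Consider the remaining case. All tracks alternate, so $q(t+W)=w(t)$ for all $t$. Let $A_n=\sum_{k=0}^{W-1}q(nW+k)2^k$. In \eqref{eq:inc}, the carry $e$ is set to $1$ at the start of each pass, and therefore
\[
A_{n+1}=A_n+1\bmod 2^W .
\]
Since $p$ is a period of $m$, it is a multiple of $W$. Then $p/W$ is a period of $(A_n)$, so $p$ is a multiple of $P=W2^W$. This case does occur: counting in this way with a regular clock gives a run of period $2P$, where the factor $2$ lets $y_w$ and $y_q$ return to their initial values. Alternating tracks extend the run to a schedule. So $\Phi^*$ is the maximum weighted rate, and the claim holds for the weighted sum.

Now replace each link of weight $\omega$ by $\omega$ copies. Copies of the same link do not conflict, and copies of different links conflict as the originals do. An old schedule gives a new one whose sum rate is the old weighted rate. Conversely, given a new schedule, activate an old link whenever one of its copies is active. This gives an old schedule with the same period, whose weighted rate is at least the new sum rate. Hence the claim holds for the sum rate of the new network.

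The new network has $h+O(\log h)$ links. Choose an even $h=L-O(\log L)$ for which this is at most $L$, and add isolated links. Then $P\geq2^{hD}$ has the required size.
\end{IEEEproof}

\begin{remark}
For $p>D$, take the best window of $p-D$ timeslots of an optimal schedule, append $D$ idle timeslots, and repeat. This guarded schedule loses at most $LD/p$ in sum rate. On the other hand, for the network above and any $T\geq D$, every cycle of length at most $k<P/T$ in $(\mc M_T,\mc E_{T,T})$ loses at least $1/(2kT)$.
\end{remark}

\section{Binary Networks with Many Vertices and Facets}
\label{sec:faces}

When all tracks alternate, the rates of the line links are tied together, so the corresponding face has low dimension. To obtain the exponent $L^2D$, we need almost all of these rates to vary independently.

\begin{theorem}\label{thm:faces}
There is a constant $C$ such that, for all $L\geq C$ and $D\geq1$, there exists a binary network with $L$ links and character $D$ whose rate region has a face that avoids the origin and has at least
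\[
2^{(L-C\sqrt{L\log L})LD}
\]
vertices and at least that many facets.
\end{theorem}

\begin{remark}
We reserve one track out of every $W$. The other tracks store a counter $u$. For each value of $u$ and each line link, the schedule has one binary choice. Accepting it activates that link on the reserved tracks, and activates a few other links a number of times that encodes $u$. The choices are independent, so they generate a sum of segments, that is, a zonotope. The idea of using a zonotope was suggested by Zuev's count $2^{(1+o(1))n^2}$ of threshold functions of $n$ variables~\cite{zuev}, but we do not need that result.
\end{remark}

The proof is given at the end of this section.

\subsection{The Network}

Let $g\geq2$ be a power of two, let $h\geq4$ be even, and set
\[
W=hD,\qquad M=2^{W-1},\qquad d=g(h-1).
\]
For $0\leq i<g$, the network has a delay line from a signal $w_i$ to a signal $q_i$, with line links $x_{i,1},\ldots,x_{i,h-1}$. We number the $d$ line links by $J=g(s-1)+i$, and write $i(J)$ and $s(J)$ for the two indices. The lowest $\log g$ bits $J_j$ of $J$ are the bits of $i(J)$. The circuit consists of the clock and the following four parts.

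\subsubsection{Timing}
These equations divide time into longer units:
\begin{equation}\label{eq:timing}
\begin{gathered}
e(t)=m(t-1)\lor\bigl(e(t-1)\land b(t-1)\bigr),\qquad
b(t+W)=\bigl(b(t)\oplus e(t)\bigr)\land\lnot m(t),\\
\rho(t)=m(t)\land e(t),\qquad J(t)=J(t-1)+\rho(t)\bmod d,\qquad
\eta(t)=\rho(t)\land\iota(J(t)=0).
\end{gathered}
\end{equation}
The delay of $W$ timeslots for $b$ is made of $h$ delay rules. The number $J(t)\in\{0,\ldots,d-1\}$ is stored in binary.

\subsubsection{Counter}
With $0\leq i<g$,
\begin{equation}\label{eq:counter}
\begin{gathered}
f_0(t)=\eta(t-1)\lor f_g(t-1),\qquad f_{i+1}(t)=f_i(t)\land q_i(t),\\
w_i(t)=\bigl(q_i(t)\oplus f_i(t)\bigr)\land\lnot m(t),\qquad q_i(t)\land m(t)=0.
\end{gathered}
\end{equation}

\subsubsection{Choice}
A single gate rule on $\chi$, $\rho$ and their delayed copies requires
\begin{equation}\label{eq:choice}
\chi(t)=0\ \text{ if }\rho(t)=1,\qquad \chi(t)=\chi(t-1)\ \text{ if }\rho(t)=\rho(t-1)=0 .
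\end{equation}

\subsubsection{Outputs}
In each timeslot, for $0\leq i<g$, $1\leq s<h$, $0\leq j<\log g$ and $\varepsilon\in\{0,1\}$,
\begin{gather}
v_i=w_i\land e,\qquad \beta_s=c\land\iota(\sigma=s),\qquad \gamma_s=\beta_s\land\iota(s(J)=s),\notag\\
r_i=v_i\land\chi,\qquad o_s=\gamma_s\land\chi,\qquad
a_{s,j,\varepsilon}=\beta_s\land\lnot\bigl(o_s\land\iota(J_j=\varepsilon)\bigr).\label{eq:out}
\end{gather}
Each equation in \eqref{eq:out} is a single gate rule.

Finally, the link $\lk{a_{s,j,\varepsilon}}{1}$ conflicts with lag $0$ with every $x_{i,s}$ for which bit $j$ of $i$ equals $\varepsilon$. We say that $x_{i,s}$ is \emph{blocked} when one of these conflicting links is active. In a run, there are three possibilities for each $s$ and each timeslot:
\begin{itemize}
\item if $\beta_s=0$, no $x_{i,s}$ is blocked;
\item if $\beta_s=1$ and $o_s=0$, every $x_{i,s}$ is blocked;
\item if $o_s=1$, then $s=s(J)$, and $x_{i,s}$ is blocked exactly when $i\neq i(J)$.
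\end{itemize}
The circuit has size $O(g+h\log(gh))$, and the only other links are the $d$ line links.

\subsection{A Face of the Rate Region}

Let $\mathbf 1_J$, $0\leq J<d$, be the unit vectors of $\mathbb R^d$. Define the zonotope
\[
\mc Z=\sum_{J=0}^{d-1}\ \sum_{u\in\{0,\ldots,M-1\}^g}\bigl[\,0,(\mathbf 1_J,u)\,\bigr]\subset\mathbb R^d\times\mathbb R^g,
\]
where $[0,v]$ is the segment from $0$ to $v$. The vectors $(\mathbf 1_J,u)$ are its \emph{generators}.

\begin{lemma}\label{lem:face}
The rate region of the above network has a face that avoids the origin and is affinely isomorphic to $\mc Z$.
\end{lemma}

\begin{IEEEproof}
We define the face by three successive optimizations, describe its schedules, and then compute their rates.

\emph{Step 1: The face.}
First maximize the total rate of the links of the circuit. Next minimize the rate of $\lk{c}{1}$. Step~2 exhibits schedules with $X=0$ and a regular clock. By Lemmas~\ref{lem:circuit} and~\ref{lem:clock}, these two optimizations therefore leave exactly the schedules with $X=0$ and a regular clock.

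For such a schedule, $\beta_s(t)=1$ exactly when $t\equiv sD\pmod W$. Call track $\tau$ \emph{reserved} if $W\mid\tau$. Only reserved tracks contain blocked positions, and by \eqref{eq:counter} both ends of a reserved track are inactive. Write $Y_i$ for the function $Y$ of line $i$. For reserved $\tau$, the three possibilities listed above give
\begin{equation}\label{eq:reserved}
\sum_{i}Y_i(\tau)=2\sum_{s=1}^{h-1}\sum_i S(x_{i,s},\tau+sD)\leq2\sum_{s=1}^{h-1}o_s(\tau+sD).
\end{equation}
For the other tracks, $Y_i(\tau)\leq h$. Every period $p$ is a multiple of $W$, so
\begin{equation}\label{eq:third}
\frac1p\Bigl(\sum_i\sum_{\tau=0}^{p-1}Y_i(\tau)-2\sum_s\#o_s\Bigr)\leq gh\Bigl(1-\frac1W\Bigr).
\end{equation}
By \eqref{eq:line}, the left side is a linear function of $R_S$. Our third optimization maximizes it. Equality in \eqref{eq:third} holds exactly when
\begin{enumerate}
\item[(a)] every track that is not reserved alternates, and
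\item[(b)] on the reserved tracks, every line link is active whenever it is not blocked.
\end{enumerate}
Step~2 shows that equality is attained. The resulting face avoids the origin because $X=0$.

\emph{Step 2: The schedules.}
Consider a schedule with $X=0$, a regular clock, and properties (a) and (b).

By \eqref{eq:timing}, $b(nW)=0$. For $1\leq k\leq W$, we have $e(nW+k)=1$ exactly when $b(nW+k')=1$ for all $1\leq k'<k$. Hence the number $B_n=\sum_{k=1}^{W-1}b(nW+k)2^{k-1}$ satisfies $B_{n+1}=B_n+1\bmod M$, and $\rho$ marks the first timeslot of the passes with $B_n=0$. These marks divide time into \emph{rounds} of $M$ passes. The number $J$ is constant in each round and increases by one modulo $d$ between rounds. So $\eta$ divides time into \emph{epochs} of $d$ rounds.

We have $q_i(t+W)=w_i(t)$ for all $t$. This follows from (a) when $W\nmid t$, and both sides vanish when $W\mid t$. Since $q_0(nW)=0$, we have $f_g(nW)=0$, and so $f_0(nW+1)=\eta(nW)$. Therefore \eqref{eq:counter} is a binary adder, and
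\[
A_n=\sum_{k=1}^{W-1}\sum_{i=0}^{g-1}w_i(nW+k)\,2^{g(k-1)+i}
\quad\text{satisfies}\quad A_n=A_{n-1}+\eta(nW)\bmod M^g .
\]
Regroup the bits of $A_n$ into the vector $u=(u_0,\ldots,u_{g-1})$, where
\[
u_i=\sum_{k=1}^{W-1}w_i(nW+k)\,2^{W-1-k}.
\]
Then $u$ is constant in each epoch, and it takes every value in $\{0,\ldots,M-1\}^g$ once in $M^g$ epochs. Label each round by $(J,u)$. Every label occurs exactly once in each cycle of $P=dM^{g+1}W$ timeslots, and every period of the schedule is a multiple of $P$.

By \eqref{eq:choice}, $\chi$ is $0$ in the first timeslot of a round and constant in the rest of the round. Call this constant the \emph{choice} of the round. The only signals that depend on the choices are $\chi$, its delayed copy, and those in \eqref{eq:out}. Up to a common shift of time, all other signals are uniquely determined and have period $P$. By Lemma~\ref{lem:circuit} and properties (a) and (b), the choices then determine the whole schedule.

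Conversely, every periodic sequence of choices gives a run in this way. Activate the line links according to (a) and (b). Alternating tracks meet no blocked position. A reserved track has at most one active position, because $J$ is constant in a pass. So the result is collision-free, which proves the existence claims used in Step~1.

\emph{Step 3: The rates.}
The state of a link in a timeslot depends on at most one choice. This is the choice of the current round or, in the first timeslot of a round, that of the previous round. Hence changing the choice of a round labeled $(J,u)$ from $0$ to $1$ changes the activation counts of the links by a vector $\Delta(J,u)$ that does not depend on the other choices. Its coordinates are as follows.
\begin{itemize}
\item On the groups of $\chi$, its delayed copy and their two rules, $\Delta$ is constant, since all rounds have the same length.
\item On the groups of $o_s$, $a_{s,j,\varepsilon}$ and their rules, $\Delta$ depends only on $J$. Indeed, $\beta_s$, $\gamma_s$ and $J_j$ are determined by $J$ and the position within the round.
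\item On the line links, $\Delta=M\mathbf 1_J$, since link $J$ gains one activation in each pass.
\item On the groups of $r_i$ and its rule, $\Delta$ is an affine function of $u_i$, and on $\lk{r_i}{1}$ it equals $2u_i$. To see this, note that $B_n$ takes each value once in a round, so $e(nW+k)=1$ in exactly $2^{W-k}$ of its passes, for $1\leq k<W$. Of the $MW-1$ timeslots in which $\chi$ changes, $v_i=1$ in exactly $\sum_k w_i(nW+k)2^{W-k}=2u_i$, and $v_i=0$ in the rest.
\item On all other links, $\Delta=0$.
\end{itemize}
Thus $\Delta(J,u)$ is a function of $J$ plus a linear function of $u$. So $\Delta(J,u)=\Psi(\mathbf 1_J,u)$ for a linear map $\Psi$ on $\mathbb R^d\times\mathbb R^g$. This map is injective, because $\Psi(y,u)$ equals $My$ on the line links and $2u$ on the links $\lk{r_i}{1}$.

Let $R_0$ be the rate vector when all choices are $0$. If a fraction $\lambda_{J,u}$ of the rounds labeled $(J,u)$ have choice $1$, the rate vector is
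\[
R_0+\frac1P\sum_{J,u}\lambda_{J,u}\Psi(\mathbf 1_J,u).
\]
All $\lambda_{J,u}$ lie in $[0,1]$, and every assignment of values in $\{0,1\}$ occurs. So the face equals $R_0+\Psi(\mc Z)/P$.
\end{IEEEproof}

\subsection{Counting Vertices and Facets}

\begin{lemma}\label{lem:zono}
$\mc Z$ has at least $M^{gd}$ vertices and at least $(M-1)^{g(d-1)}$ facets.
\end{lemma}

\begin{IEEEproof}
The generators span $\mathbb R^{d+g}$. The face on which a linear function $\phi$ is maximal is the sum of the generators with $\phi>0$, plus the segments of the generators with $\phi=0$.

For integers $0\leq n_J<M^g$, let
\[
\phi(y,u)=\sum_J(n_J+\tfrac12)y_J-\sum_iM^iu_i .
\]
This vanishes on no generator, so it selects a vertex. For each $J$, it is positive on exactly $n_J+1$ generators $(\mathbf 1_J,u)$, so the vertex has $y_J=n_J+1$. This gives $M^{gd}$ distinct vertices.

For the facets, let $K=M-1$. Put $n_0=K+K^2+\cdots+K^{g-1}$, choose integers $0\leq n_J<K^g$ for $J\geq1$, and let
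\[
\phi(y,u)=\sum_Jn_Jy_J-\sum_iK^iu_i .
\]
For each $J$, the base-$K$ digits of $n_J$ give a generator $(\mathbf 1_J,u)$ on which $\phi$ vanishes. For $J=0$, it also vanishes when $u$ is any of the $g$ vectors
\[
u^{(k)}=(\underbrace{K,\ldots,K}_{k},0,1,\ldots,1),\qquad 0\leq k<g .
\]
The difference $u^{(k+1)}-u^{(k)}$ has $K$ in position $k$, has $-1$ in position $k+1$, and is zero elsewhere. These $g-1$ differences are linearly independent. Hence the generators with $\phi=0$ span a space of dimension $d+g-1$, and $\phi$ selects a facet. The coefficient of $u_0$ is always $-1$, so different choices of $(n_J)$ give different facets.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:faces}]
The network has at most $gh+C_1(g+h\log(gh))$ links, for a constant $C_1$. Let $\varphi=\sqrt{L\log L}$, and let $g$ be the power of two in $[\varphi,2\varphi)$. Let $h$ be the largest even integer with $gh\leq L-3C_1\varphi$; for large $L$ we have $h\geq4$. Since $h\log(gh)\leq(L/\varphi)\log L=\varphi$, the network has at most $L$ links. Add isolated links to reach $L$, and keep their rates at zero.

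By Lemmas~\ref{lem:face} and~\ref{lem:zono}, the logarithms of the numbers of vertices and facets of the face are at least
\[
g(d-1)\log(M-1)\geq g(d-1)(W-2)\geq(d-1)\,g(h-2)\,D .
\]
Both $d-1$ and $g(h-2)$ equal $L-O(\varphi)$, which proves the theorem.
\end{IEEEproof}

\section{Other Collision Models and Scheduling Graphs}
\label{sec:other}

\subsection{Hypergraph Collisions}

A hyperedge can reach $D$ timeslots into the past and $D$ timeslots into the future. A link that is always active can therefore impose conflicts of lag $2D$ on other links.

\begin{lemma}\label{lem:hyper}
Let $\mc N$ be a binary network with character at most $2D$. Suppose its conflicts of lag greater than $D$ are divided into $\mu$ classes, with no link occurring twice in a class. Then there is a network $\mc N'$ with $\mu$ more links and character at most $D$, for which $\per$, $\ver$ and $\fac$ are at least as large as for $\mc N$.
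\end{lemma}

\begin{IEEEproof}
Delete the conflicts of lag greater than $D$, and add a link $\pi$ for each class. For each conflict of that class, between $(l,t)$ and $(l',t+\delta)$ with $D<\delta\leq2D$, put $\{l,l'\}$ in $\mc I(\pi)$ and set
\[
D_{\mc L}(\pi,l)=-D,\qquad D_{\mc L}(\pi,l')=\delta-D .
\]
No entry is assigned twice. On the face where all new links have rate $1$, they are always active. The schedules on this face are therefore exactly the schedules of $\mc N$, extended by ones. The face is a copy of $\cR^{\mc N}$, and periods are preserved.
\end{IEEEproof}

\subsection{Fully Connected Networks}

To make a network fully connected, we confine its activity to even timeslots and give all unwanted conflicts an odd lag.

\begin{lemma}\label{lem:full}
Let $\mc N$ be a binary network with character at most $D$, where $D\geq1$, and at most one conflict for each pair of links. There is a fully connected network $\mc N'$ with two more links and character at most $2D$ such that the following holds for every face $\mc F$ of $\cR^{\mc N}$ that avoids the origin. The set
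\[
\{(R/2,\tfrac12,\tfrac12):R\in\mc F\}
\]
is a face of $\cR^{\mc N'}$. If its point $(R/2,\frac12,\frac12)$ is achieved with period $p$, then $R$ is achieved in $\mc N$ with period $p/2$.
\end{lemma}

\begin{IEEEproof}
Add links $\pi$ and $\pi'$. If $(l,t)$ conflicts with $(l',t+\delta)$ in $\mc N$, set the $(l,l')$ entry of the new delay matrix to $2\delta$ and the $(l',l)$ entry to $-2\delta$. Set all other off-diagonal entries to $1$.

The pair $(\pi,t)$ conflicts with both $(\pi',t-1)$ and $(\pi',t+1)$. So $R_S(\pi)+R_S(\pi')\leq1$, with equality exactly when
\[
S(\pi',t-1)=S(\pi',t+1)=1-S(\pi,t)\quad\text{for all }t .
\]
On this face, both new links have period $2$, and there are two cases. In the first, one of them is always active, and all old links are silent. In the second, after a shift, both are active exactly in the even timeslots. The old links are then silent in odd timeslots, and $(l,t)\mapsto S(l,2t)$ is a schedule of $\mc N$. Every schedule of $\mc N$ arises in this way.

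The face $\mc F$ is the set of maximizers of a linear function on $\cR^{\mc N}$. The maximum is positive, because the origin lies in $\cR^{\mc N}\setminus\mc F$. Maximizing this function next excludes the first case and gives the stated face. In the second case every period is even, which gives the claim about periods.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{IEEEproof}
The upper bounds on the period are \eqref{eq:trivial} and Theorem~\ref{thm:half}. The other upper bounds follow from Lemma~\ref{lem:volume}, since $\log(L+2)!=O(L\log L)$.

For $\kappa=1$, the lower bounds follow from Theorems~\ref{thm:sum} and~\ref{thm:faces}. Indeed, the sum rate is maximized at a nonzero vertex, which requires period at least $P$.

For $\kappa=1/2$, apply these two theorems with $L-2$ links and character $D/2$, and then apply Lemma~\ref{lem:full} to that vertex and to the face of Theorem~\ref{thm:faces}.

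For $\kappa=2$, apply the two theorems with $L'$ links and character $2D$. The conflicts between consecutive line links form two classes as in Lemma~\ref{lem:hyper}, according to the parity of $s$. Every other conflict of lag greater than $D$ is at the end of a delay line or belongs to a delay rule. There are $O(1)$ of these in the first construction and $O(g+h)$ in the second. Giving each its own class yields $\mu=O(\sqrt{L\log L})$. So we can take $L'=L-O(\sqrt{L\log L})$, apply Lemma~\ref{lem:hyper}, and add isolated links.
\end{IEEEproof}

\subsection{Consequences for Scheduling Graphs}

Let $\cR_k$ be the convex hull of the rate vectors of the cycles of length at most $k$ in $(\mc M_T,\mc E_{T,T})$. By \cite[Theorem 10]{yml}, if $T$ is as in Proposition~\ref{prop:yml} and $k$ is the largest cycle length in the reduced scheduling graph, then $\cR_k=\cR^{\mc N}$. This is the only property of the reduced graph that we need.

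\begin{corollary}\label{cor:graph}
Let $\kappa=1$ for binary networks and $\kappa=2$ for general networks. There is a constant $C$ such that the following statements hold for $L\geq C$ and $D\geq1$, with $\epsilon=C\sqrt{(\log L)/L}$.
\begin{enumerate}
\item For some network with $L$ links and character at most $D$, and for $T=\kappa D$, the equality $\cR_k=\cR^{\mc N}$ requires $k\geq2^{(\kappa-\epsilon)LD}$. Its reduced scheduling graph has at least that many vertices.
\item For some network $\mc N$ with $L$ links and character at most $D$, the following holds. If the cycles of a scheduling graph $(\mc M_T,\mc E_{T,Q})$ of any network on the same links generate $\cR^{\mc N}$, then $T\geq(\kappa-\epsilon)D$. In particular, $T\geq\kappa D$ once $\epsilon D<1$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
For the first statement, take a network attaining $\per_\kappa(L,D)$. If $\cR_k=\cR^{\mc N}$, then $\per(\mc N)\leq kT$ by Proposition~\ref{prop:yml}. Now apply Theorem~\ref{thm:main} and $\log T\leq D$.

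For the second, take a network attaining $\ver_\kappa(L,D)$, and let $n=2^{LT}$. A cycle has length $k\leq n$, and its rate vector lies in $\frac1{kQ}\{0,\ldots,kQ\}^L$. Hence
\[
\ver(\mc N)\leq n(nT+1)^L\leq(2nT)^{L+1}\leq2^{(L+1)^2T},
\]
and Theorem~\ref{thm:main} gives the bound on $T$.
\end{IEEEproof}

The second statement covers, in particular, the networks obtained from $\mc N$ by the isomorphism and connectivity simplifications of~\cite[Sec.~III-B]{yml}, since these preserve the rate region.

\section{Concluding Remarks}
\label{sec:con}

In each of the three collision models, a single constant $\kappa$ governs both the worst-case period and the worst-case size of the rate region, with $D$ even in the fully connected case. A general method that lists the vertices or facets, or writes out the optimal schedules timeslot by timeslot, cannot avoid these sizes. The following questions remain open here.
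\begin{enumerate}
\item \emph{Odd delays in fully connected networks.} Theorem~\ref{thm:half} holds for every $D$, but for odd $D$ our lower bounds have $D-1$ in place of $D$. They give nothing for $D=1$.
\item \emph{The sum rate.} Theorem~\ref{thm:sum} concerns the binary model. Our sharp period bounds for the other two models use weighted sums, and we do not know whether the plain sum rate attains them.
\item \emph{Approximation.} A factor $2LD$ separates the loss $1/(2p)$ in Theorem~\ref{thm:sum} from the loss $LD/p$ guaranteed by guard intervals.
\item \emph{Geometry.} The exponents are unknown when the nodes lie in the plane and both delays and collisions are determined by distance.
\end{enumerate}

\appendix[Realization in the Physical Model]

Every binary network with character at most $D$, where $D\geq1$, arises from the node-based physical model of~\cite{yml} with delays that form a metric. Give each link $l$ its own transmitter $\mathrm s_l$ and receiver $\mathrm r_l$. If $\{l'\}\in\mc I(l)$, let the delay between $\mathrm s_{l'}$ and $\mathrm r_l$ be $3D-D_{\mc L}(l,l')$. Let the delay between any other two distinct nodes be $3D$. All these delays lie in $[2D,4D]$, so they satisfy the triangle inequality. The delay from $\mathrm s_l$ to $\mathrm r_l$ minus the delay from $\mathrm s_{l'}$ to $\mathrm r_l$ is $D_{\mc L}(l,l')$, as required.

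Let all transmit powers be $1$ and the noise power be $1/3$. Let the channel gain to $\mathrm r_l$ be $1$ from $\mathrm s_l$ and from each $\mathrm s_{l'}$ with $\{l'\}\in\mc I(l)$, and $0$ from all other transmitters. At coding rate $1/2$, a reception succeeds when $\frac12\log(1+\mathrm{SINR})>\frac12$. The SINR is $3$ if no interfering signal arrives, and at most $3/4$ otherwise. So the collision-free schedules are exactly those of the given network.

\end{document}
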